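\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\QQ}{\mathrm{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\be}{\mathbf{e}_{\emptyset}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator*{\avg}{avg}

\title{Pairwise Learning with Near-Uniform Sampling:\\ A Sharp Logarithmic Barrier}
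\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much pairwise stochastic gradient descent (SGD) gains from having about $n^2$ pairs rather than $n$ examples. Consider convex losses with Lipschitz constant $L$ whose gradients have first-order Hoeffding variance at most $\sigma^2$. At a fixed model, the empirical gradient is as accurate as an average of about $n\gamma$ independent pairs, where $\gamma=\min\{n,L^2/\sigma^2\}$. We prove that uniform sampling retains exactly the logarithm of this gain. On a domain of radius $D$, with the best horizon, step sizes and iterate averaging, the worst-case excess risk of SGD is
\[
\Theta\Big(\frac{LD}{\sqrt{n(1+\log\gamma)}}\Big)\qquad\text{for all }n\text{ and }\sigma .
\]
The same rate is exact for regularized empirical risk minimization. Up to a factor $(1+\kappa)^{3/4}$, the lower bound holds for every data-dependent sampler within KL divergence $\kappa$ of uniform sampling. The loss is caused by the sampler, since the same recursion attains $LD/\sqrt{n\gamma}$ with a sampler far from uniform. For nearly degenerate losses the two rates are $1/\sqrt{n\log n}$ and $1/n$. The upper bound uses a new stability measure, which weights the Efron--Stein components of the model by the squared logarithm of their degree. The lower bound uses a loss that moves the model through all degrees at the fastest speed this measure allows.
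\end{abstract}

\section{Introduction}

In ranking, AUC maximization and metric learning, the loss is evaluated on two examples at a time. A sample of size $n$ supplies about $n^2$ dependent pairs, and SGD has to choose among them. Zhou, Lei and Kab\'an (2025) analyze this choice with a PAC-Bayes bound whose prior is uniform sampling. Their bound is of order $\widetilde O(1/\sqrt n)$ at the prior and grows with the KL divergence from it. This leaves open whether uniform sampling is a good reference point in the first place. Does it extract what the pairs contain, or can another sampler generalize better?

The rate $1/\sqrt n$ is already achieved by one pass over $n/2$ disjoint pairs, so it gives no credit to the other pairs. Those pairs can be valuable. The variance of a $U$-statistic is of order at most $\sigma^2/n+L^2/n^2$, where $\sigma^2$ is the variance left after averaging over the partner of an example, and $\sigma$ can be much smaller than $L$. For instance, take a verification task with $C$ equally likely identities and a $1$-Lipschitz loss, and give the rare matching pairs weight $C$. The mean squared Lipschitz constant is then about $C$, while $\sigma\le2$. Throughout the paper we write
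\begin{equation}\label{eq:gamma}
\gamma=\min\{n,L^2/\sigma^2\},\qquad \Lambda=1+\log\gamma .
\end{equation}
For estimating a gradient at a fixed model, the sample is worth $n\gamma$ independent pairs. We show that for learning by SGD with uniform sampling, it is worth exactly $n\Lambda$ in the worst case.

Our contributions are the following (see Table~\ref{tab}).
\begin{itemize}
\item We prove a generalization bound of order $L^2\eta(\sqrt T+T/(n\Lambda))$ for pairwise SGD. It improves the known order $L^2\eta(\sqrt T+T/n)$ and gives excess risk $O(LD/\sqrt{n\Lambda})$.
\item We prove a matching lower bound on the excess risk. It holds for every horizon, every sequence of step sizes up to $D/L$ and every weighted average of the iterates. It extends to all data-dependent samplers with bounded KL divergence from uniform sampling.
\item We show that the same rate is exact for regularized empirical risk minimization (RERM), so solving the empirical problem exactly does not help.
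\item We deduce that non-uniform sampling can improve the statistical rate of pairwise SGD polynomially. For nearly degenerate losses, any sampler that realizes the full gain is so far from uniform that the PAC-Bayes bound above is vacuous.
\end{itemize}

Section~\ref{sec:related} reviews earlier work, Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:main} states the results. The proofs are in the appendices.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|l|}\hline
Algo. & Sampling & Rate & If $\sigma\le L/\sqrt n$ & Result\\ \hline
SGD & uniform & $\Theta(1/\sqrt{n\Lambda})$ & $\Theta(1/\sqrt{n\log n})$ & Thms.~\ref{thm:upper}, \ref{thm:lower}\\
SGD & any, $\KL=O(1)$ & $\Omega(1/\sqrt{n\Lambda})$ & $\Omega(1/\sqrt{n\log n})$ & Thm.~\ref{thm:lower}\\
RERM & all pairs & $\Theta(1/\sqrt{n\Lambda})$ & $\Theta(1/\sqrt{n\log n})$ & Thm.~\ref{thm:rerm}\\
SGD & staged & $O(1/\sqrt{n\gamma})$ & $O(1/n)$ & Prop.~\ref{prop:staged}\\ \hline
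\end{tabular}
\caption{Worst-case expected excess risk under the best tuning, in units of $LD$.}\label{tab}
\end{table}

\section{Related Work}\label{sec:related}

\textbf{Sampling and $U$-statistics.}
Cl\'emen\c con et al.\ (2008) use the small variance of $U$-statistics to obtain fast rates for ranking. Cl\'emen\c con et al.\ (2016) and Davy et al.\ (2026) study the effect of subsampling pairs. Fast rates in this line of work require control of the complexity of the model class, whereas our rates do not depend on the dimension. PAC-Bayes bounds over the sampled indices originate with London (2017) and were developed by Zhou et al.\ (2023, 2025). They limit the harm that a sampler close to uniform can do. Our lower bound limits its benefit.

\textbf{Upper Bounds through Stability.}
The stability method of Bousquet and Elisseeff (2002) was applied to SGD by Hardt et al.\ (2016) and, for non-smooth losses, by Bassily et al.\ (2020). The closest upper bounds to ours are the pairwise ones of Lei et al.\ (2020, 2021), which give excess risk $\widetilde O(1/\sqrt n)$ for convex Lipschitz losses. They do not use $\sigma$. Our argument is built on the classical decomposition of Hoeffding (1948) and Efron and Stein (1981).

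\textbf{Lower Bounds for Gradient Methods.}
Feldman (2016) constructs convex losses that penalize certain directions only outside the sample. Amir et al.\ (2021), Schliserman et al.\ (2024) and Livni (2024) steer gradient descent into such directions. The closest lower bound to ours is that of Vansover-Hager et al.\ (2025), who prove $\Omega(\eta\sqrt T+1/(\eta T))$ for pointwise SGD with a constant step size once every example has been seen. Our Lemma~\ref{lem:memory} adapts their idea of recording the sample in the iterate. That mechanism disappears as the steps shrink with $\eta T$ fixed. The obstruction that remains (Lemma~\ref{lem:cascade}) is specific to pairs and is, to our knowledge, new.

\textbf{Localization.}
The staged sampler that we use as a benchmark adapts the localization schemes of Feldman et al.\ (2020) and Asi et al.\ (2024). Its last-iterate analysis uses a moving comparator, as in Zamani and Glineur (2023).

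\section{Preliminaries}\label{sec:pre}

\subsection{Pairwise Learning and First-Order Variance}

Let $\W\subset\mathbb R^d$ be closed and convex, with $0\in\W$ and $\|w\|\le D$ on $\W$. The loss $\ell(w;z,z')$ is convex in $w$, symmetric in $(z,z')$ and integrable. We write $\nabla\ell$ for a fixed measurable, symmetric choice of subgradient. For $S=(z_1,\dots,z_n)\sim\mathcal D^n$ with $n\ge2$, put
\[
R(w)=\E_{z,z'}\ell(w;z,z'),\qquad R_S(w)=\avg_{i\ne j}\ell(w;z_i,z_j),\qquad R^*=\min_{\W}R ,
\]
where $\avg$ is the uniform average. The corresponding averages of $\nabla\ell$ are denoted by $\nabla R$ and $\nabla R_S$.

\begin{assumption}[Lipschitz continuity]\label{ass:lip}
For all $w\in\W$ we have $\|\nabla\ell(w;z,z')\|\le\Gamma(z,z')$, where $\E\Gamma^2\le L^2$.
\end{assumption}

\begin{assumption}[First-order variance]\label{ass:var}
For all $w\in\W$ we have $\E_z\|\E_{z'}\nabla\ell(w;z,z')-\nabla R(w)\|^2\le\sigma^2$.
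\end{assumption}

For $0<\sigma\le L$, let $\C(L,\sigma,D)$ be the class of all such problems $(\W,\mathcal D,\ell)$, in any finite dimension. When $\sigma=L$, Assumption~\ref{ass:var} follows from Assumption~\ref{ass:lip}. When $\sigma\le L/\sqrt n$, we call the problem \emph{nearly degenerate}. Hoeffding's variance formula gives, for fixed $w$,
\begin{equation}\label{eq:hoeffding}
\E\|\nabla R_S(w)-\nabla R(w)\|^2\le\frac{4\sigma^2}{n}+\frac{4L^2}{n^2}\le\frac{8L^2}{n\gamma}.
\end{equation}
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

\subsection{Connection with the PAC-Bayesian Framework}

A \emph{schedule} consists of a horizon $T$, step sizes $\eta_t\in(0,D/L]$, and weights $a_0,\dots,a_T\ge0$ that sum to one. It may depend on $n,L,\sigma,D$. Given a sequence $\phi=((i_t,j_t))_{t\le T}$ with $i_t\ne j_t$, SGD computes
\begin{equation}\label{eq:sgd}
w_0=0,\qquad w_t=\Pi_\W\big(w_{t-1}-\eta_t\nabla\ell(w_{t-1};z_{i_t},z_{j_t})\big),\qquad \bar w=\sum_{t=0}^Ta_tw_t .
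\end{equation}
The prior $\PP$ draws the pairs independently and uniformly. A \emph{sampler} $\QQ$ is any conditional law of $\phi$ given $S$. It may use the whole sample, the iterates, and even $\ell$ and $\mathcal D$. Its distance from the prior is measured by $\E_S\KL(\QQ\|\PP)$.

\subsection{Connection with the Algorithmic Stability Framework}

For square-integrable $\mathbb R^d$-valued functions $x,y$ of the sample, write $\ip xy_2=\E\ip{x(S)}{y(S)}$ and $\|x\|_2^2=\ip xx_2$. We use the following standard facts (O'Donnell, 2014, Chapter 8). There is an orthogonal decomposition $x=\sum_{A\subseteq[n]}x_A$, where $x_A$ depends only on $(z_i)_{i\in A}$ and has mean zero in each of these variables. If $S^\rho$ keeps each example independently with probability $\rho$ and resamples it otherwise, then
\[
T_\rho x:=\E[x(S^\rho)\mid S]=\sum_A\rho^{|A|}x_A .
\]
Mean-square replace-one stability corresponds to weighting $\|x_A\|_2^2$ by the degree $|A|$. We use a concave weight.

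\begin{definition}[Logarithmic energy]
Let $K=n/\gamma\ge1$ and $f(k)=\arsinh^2\sqrt{k/K}$. Define
\[
\Lop x=\sum_Af(|A|)\,x_A,\qquad \En(x)=\ip x{\Lop x}_2 .
\]
\end{definition}

The weight grows linearly up to degree $K$ and like $\log^2(k/K)$ beyond it. Since $\arsinh u\ge\log(2u)$, we have $\sqrt{f(n)}\ge\Lambda/2$.

\section{Main Results}\label{sec:main}

We start with a general lemma. Its first part says that low energy implies generalization. Its second part says that a gradient step raises $\sqrt\En$ at rate only $O(L/n)$. It is proved in Appendix~\ref{app:main}, and the other results in Appendix~\ref{app:app}.

\begin{lemma}[Energy and generalization]\label{lem:main}
Fix a problem in $\C(L,\sigma,D)$, and let $x$ be a $\W$-valued function of $S$.
\begin{itemize}
\item[1)] $\big|\E[R(x)-R_S(x)]\big|\le 2L\sqrt{\En(x)/f(n)}$.
\item[2)] If $g_{ij}$ is any measurable subgradient of $\ell(\cdot;z_i,z_j)$ at $x(S)$ with $\|g_{ij}\|\le\Gamma(z_i,z_j)$, then
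\[
-\avg_{i\ne j}\ip{g_{ij}}{\Lop x}_2\le\frac{10L}{n}\sqrt{\En(x)} .
\]
\end{itemize}
\end{lemma}

\subsection{Stability and Generalization of SGD}

\begin{theorem}[Upper bound for uniform sampling]\label{thm:upper}
For every problem in $\C(L,\sigma,D)$ and every schedule, SGD with $\phi\sim\PP$ satisfies
\[
\big|\E[R(\bar w)-R_S(\bar w)]\big|\le\frac{40L^2}{n\Lambda}\sum_{t=1}^T\eta_t+2L^2\Big(\sum_{t=1}^T\eta_t^2\Big)^{1/2}.
\]
If $T=\lceil(n\Lambda)^2\rceil$, $\eta_t=D\sqrt{n\Lambda}/(LT)$ and $\bar w$ is the mean of $w_0,\dots,w_{T-1}$, then
\[
\E R(\bar w)-R^*\le\frac{43LD}{\sqrt{n\Lambda}} .
\]
\end{theorem}

Our main theorem shows that no schedule, and no sampler close to uniform, improves this rate.

\begin{theorem}[The logarithmic barrier]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every $n\ge2$, $0<\sigma\le L$, $\kappa\ge0$ and every schedule, there is a problem in $\C(L,\sigma,D)$, with $\W$ the ball of radius $D$, on which every sampler with $\E_S\KL(\QQ\|\PP)\le\kappa$ has
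\[
\E R(\bar w)-R^*\ge\frac{c\,LD}{(1+\kappa)^{3/4}\sqrt{n\Lambda}} .
\]
If $\sigma\le L/\sqrt n$, the loss can be taken non-negative and $L$-Lipschitz for every pair.
\end{theorem}

For uniform sampling, the two theorems together give
\[
\inf_{\text{schedules}}\ \sup_{\C(L,\sigma,D)}\big(\E R(\bar w)-R^*\big)\asymp\frac{LD}{\sqrt{n(1+\log\gamma)}} .
\]
The lower bound also applies to pairwise gradient descent ascent, since minimization is the case where the maximizing player has a single action.

\begin{remark}[Origin of the logarithm]
The main hard loss has a coordinate for each small set of examples. A pair $e$ pushes mass from a set $A$ to $A\cup e$. Mass that arrives at the training set itself is penalized only by fresh pairs. Crossing size $k\le n/2$ costs about $n/k$ with pairs. It costs about $(L/\sigma)\sqrt{n/k}$ with single examples, whose strength is limited by Assumption~\ref{ass:var}. The smaller of these costs sums to order $n\Lambda$, so the iterate can be driven in a bad direction at speed $L/(n\Lambda)$.
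\end{remark}

\begin{remark}[The barrier is specific to pairs]\label{rem:point}
Suppose that $\ell=\frac12(\ell_0(w;z)+\ell_0(w;z'))$ with $\ell_0$ convex, and that $\nabla\ell$ is the corresponding average. Then the factor $40L^2/(n\Lambda)$ in Theorem~\ref{thm:upper} can be replaced by $4L\sigma/n$. Uniform sampling therefore attains $O(D\sqrt{L\sigma/n})$ for such losses, which is a polynomial gain in $L/\sigma$.
\end{remark}

\subsection{Stability and Generalization of RERM}

For $\lambda>0$, let $\hat w_\lambda$ minimize $R_S(w)+\frac\lambda2\|w\|^2$ over $\W$.

\begin{theorem}[Exact rate of RERM]\label{thm:rerm}
On $\C(L,\sigma,D)$ we have $|\E[R(\hat w_\lambda)-R_S(\hat w_\lambda)]|\le40L^2/(\lambda n\Lambda)$, and
\[
\inf_{\lambda>0}\ \sup_{\C(L,\sigma,D)}\big(\E R(\hat w_\lambda)-R^*\big)\asymp\frac{LD}{\sqrt{n\Lambda}} .
\]
For all $\sigma$, the lower bound holds with losses that are $L$-Lipschitz for every pair.
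\end{theorem}

\subsection{Comparison with Sampling Far from Uniform}

To see that the barrier is caused by the sampler, we run the same recursion \eqref{eq:sgd} in stages. Let $n\ge4$ and $\tau=(D/L)\sqrt{n\gamma}$. For $k=1,\dots,\lfloor\log_2n\rfloor-1$, fix disjoint blocks $B_k\subset[n]$ of size $\lfloor n2^{-k}\rfloor$. Stage $k$ takes $T_k=\lceil n\gamma2^{-k}\rceil$ steps of size $8^{-k}\tau/T_k\le D/L$, and draws its pairs uniformly from $B_k$.

\begin{proposition}[Staged sampling]\label{prop:staged}
This procedure takes $T\le2n\gamma$ steps, and on $\C(L,\sigma,D)$ it satisfies $\E R(w_T)-R^*\lesssim LD/\sqrt{n\gamma}$.
\end{proposition}

\begin{remark}
By Theorem~\ref{thm:lower}, any sampling rule with which SGD attains this rate on the class has $1+\E_S\KL(\QQ\|\PP)\gtrsim(\gamma/\Lambda)^{2/3}$ on some problem. In the nearly degenerate case this is of order $(n/\log n)^{2/3}$. For losses bounded by $M$, the bounds of Zhou et al.\ (2025) are at least of order $\KL(\QQ\|\PP)\,M/\sqrt n$. At such a divergence they exceed the trivial bound $M$ for large $n$.
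\end{remark}

\section*{Conclusions}

Pairs reduce the variance of the empirical gradient by a factor $\gamma$. In the worst case, uniformly sampled SGD and RERM keep only a factor $1+\log\gamma$, while SGD with a sampler far from uniform keeps all of it. Our results are in expectation and concern schedules fixed in advance. The hard problems have very high dimension and no useful smoothness. The corresponding rates for smooth losses or moderate dimension, and the optimal dependence on $\kappa$, remain open.

\appendix
\section{Proof of the General Lemma}\label{app:main}

We first record two elementary facts.

\begin{lemma}\label{lem:rec}
If $d_0=0$ and $d_t^2\le d_{t-1}^2+2\alpha_td_{t-1}+\beta_t^2$ with $d_t,\alpha_t\ge0$, then $d_t\le\sum_{s\le t}\alpha_s+(\sum_{s\le t}\beta_s^2)^{1/2}$.
\end{lemma}

\begin{proof}
We have $d_t^2\le(d_{t-1}+\alpha_t)^2+\beta_t^2$. Induct, using $\sqrt{(a+b)^2+\beta^2}\le a+\sqrt{b^2+\beta^2}$ for $a,b\ge0$.
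\end{proof}

\begin{lemma}\label{lem:f}
There is a positive measure $\mu$ on $(0,1)$ such that $f(k)=\int(1-\rho^k)\,d\mu(\rho)$ for all $k\ge0$. In particular, $f$ is increasing and concave. Its increments $\Delta(k)=f(k+1)-f(k)=\int(1-\rho)\rho^k\,d\mu$ satisfy
\[
k\,\Delta(k-1)^2\le4f(k)/K\quad(k\ge1),\qquad k^2\Delta(k-2)^2\le9f(k)\quad(k\ge2).
\]
\end{lemma}

\begin{proof}
Direct computation gives
\[
f'(k)=\frac{\sqrt{f(k)}}{\sqrt{k(K+k)}}=\int_0^1\frac{ds}{K+k(1-s^2)}=\int_0^1\!\!\int_0^\infty e^{-Ku}e^{-ku(1-s^2)}\,du\,ds .
\]
Integrating the last expression in $k$ and setting $\rho=e^{-u(1-s^2)}$ gives $\mu$. As $K\ge1$, the single integral shows that $\Delta(k-r)\le f'(k-r)\le(1+r)f'(k)$. Both bounds now follow from $k(K+k)f'(k)^2=f(k)$.
\end{proof}

It follows that
\begin{equation}\label{eq:dirichlet}
\Lop x=\int(x-T_\rho x)\,d\mu(\rho),\qquad \En(x)=\frac12\int\E\|x(S)-x(S^\rho)\|^2\,d\mu(\rho).
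\end{equation}
In particular, applying $\Pi_\W$ does not increase $\En$.

\begin{proof}[Proof of Lemma~\ref{lem:main}, 1)]
For $e=\{i,j\}$, let $S^{(e)}$ be $S$ with $z_i$ and $z_j$ resampled. Then $\E R(x)=\E\ell(x(S^{(e)});z_i,z_j)$. By Assumption~\ref{ass:lip} and Cauchy--Schwarz, the squared gap is at most
\[
L^2\avg_e\E\|x(S)-x(S^{(e)})\|^2=2L^2\avg_e\sum_{A\cap e\ne\emptyset}\|x_A\|_2^2\le4L^2\sum_A\frac{|A|}n\|x_A\|_2^2 .
\]
Concavity gives $|A|/n\le f(|A|)/f(n)$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}, 2)]
Fix $e=\{i,j\}$ and write $g=g_{ij}$. For a function $y$ of the sample, let $y^{(r)}$ be the sum of the components $y_A$ with $|A\cap e|=r$. For $\W$-valued $y$, put $F(y)=\E\ell(y;z_i,z_j)$. The functional $F$ is convex, and
\begin{equation}\label{eq:sub}
\ip g{y-x}_2\le F(y)-F(x).
\end{equation}

\emph{Resampling outside the pair.}
Let $b_\rho=\sum_A\rho^{|A\setminus e|}x_A$. This is the conditional mean of $x$ when only examples outside $e$ are resampled. It is therefore $\W$-valued, and $F(b_\rho)\le F(x)$ by Jensen's inequality. Hence
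\begin{equation}\label{eq:outside}
\ip g{x-b_\rho}_2\ge0 .
\end{equation}

\emph{Resampling the pair.}
Let $m=f(1)=\int(1-\rho)\,d\mu$ and
\[
u=\int(1-\rho)\,b_\rho\,d\mu=\sum_A\Delta(|A\setminus e|)\,x_A,\qquad y=u/m .
\]
As a mixture of the $b_\rho$, the function $y$ is $\W$-valued and has $F(y)\le F(x)$. Its average over $(z_i,z_j)$ is $y^{(0)}$, which is also $\W$-valued. Let $h=\nabla\ell(y^{(0)};z_i,z_j)$. Given the other examples, $y^{(0)}$ is a fixed point of $\W$. So Assumptions~\ref{ass:lip} and \ref{ass:var} give $\|h^{(1)}\|_2\le\sqrt2\sigma$ and $\|h^{(2)}\|_2\le L$. By \eqref{eq:sub} and the subgradient inequality at $y^{(0)}$,
\begin{align}
m\ip g{y^{(0)}-x}_2&\le m\big(F(y^{(0)})-F(y)\big)\le-\ip h{u^{(1)}+u^{(2)}}_2\notag\\
&\le\sqrt2\sigma\|u^{(1)}\|_2+L\|u^{(2)}\|_2 .\label{eq:inside}
\end{align}

\emph{Combining the two.}
Checking the cases $|A\cap e|=0,1,2$ shows that
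\[
x-T_\rho x=\rho(x-b_\rho)+(1-\rho)(x-b_\rho^{(0)})+\rho(1-\rho)b_\rho^{(2)} .
\]
Integration against $\mu$ gives
\[
\Lop x=\int\rho(x-b_\rho)\,d\mu+m(x-y^{(0)})+\sum_{A\supseteq e}\Delta(|A|-1)\,x_A .
\]
The last sum has norm at most $\|u^{(2)}\|_2$, because $\Delta$ is decreasing. By \eqref{eq:outside}, \eqref{eq:inside} and $\|g\|_2\le L$,
\[
-\ip g{\Lop x}_2\le\sqrt2\sigma\|u^{(1)}\|_2+2L\|u^{(2)}\|_2 .
\]
Now average over $e$. If $|A|=k$, then $|A\cap e|=1$ with probability at most $2k/n$, and $e\subseteq A$ with probability at most $k^2/n^2$. Lemma~\ref{lem:f} yields
\[
\avg_e\|u^{(1)}\|_2^2\le\frac{8\,\En(x)}{nK},\qquad \avg_e\|u^{(2)}\|_2^2\le\frac{9\,\En(x)}{n^2}.
\]
The resulting bound is $(4\sigma/\sqrt{nK}+6L/n)\sqrt{\En(x)}$. Finally, $\sigma\le L/\sqrt\gamma$ gives $\sigma/\sqrt{nK}\le L/n$.
\end{proof}

\section{Proofs on Applications}\label{app:app}

\subsection{Stochastic Gradient Descent: Upper Bound}

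\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For fixed $\phi$, the iterate $w_t$ and the gradient $g_t$ used at step $t$ are functions of $S$. By \eqref{eq:dirichlet},
\[
\En(w_t)\le\En(w_{t-1}-\eta_tg_t)\le\En(w_{t-1})-2\eta_t\ip{g_t}{\Lop w_{t-1}}_2+\eta_t^2f(n)L^2 .
\]
Put $d_t^2=\E_\phi\En(w_t)$. Average over $(i_t,j_t)$ using Lemma~\ref{lem:main}, 2), and then over the earlier pairs. This gives
\[
d_t^2\le d_{t-1}^2+2\eta_t\frac{10L}{n}d_{t-1}+\eta_t^2f(n)L^2 .
\]
By Lemma~\ref{lem:rec}, $d_t\le\frac{10L}n\sum_s\eta_s+L(f(n)\sum_s\eta_s^2)^{1/2}$. Since $\sqrt\En$ is a seminorm, the same bound holds for $\E_\phi\sqrt{\En(\bar w)}$. Lemma~\ref{lem:main}, 1) and $\sqrt{f(n)}\ge\Lambda/2$ prove the first claim.

For the stated schedule, the gap is at most $42LD/\sqrt{n\Lambda}$. Telescoping the squared distance to a minimizer of $R$ gives the usual bound $\E R_S(\bar w)-R^*\le D^2/(2\eta T)+\eta L^2/2\le LD/\sqrt{n\Lambda}$.
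\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:point}]
Use $f(k)=k$. If $\E_j$ averages over $z_j$, then $\Lop x=\sum_j(x-\E_jx)$ and $\En(x)=\sum_j\|x-\E_jx\|_2^2$. Projection does not increase this energy, and Lemma~\ref{lem:main}, 1) is unchanged. Let $g=\nabla\ell_0(x;z_i)$. As in \eqref{eq:outside}, $\ip g{x-\E_jx}_2\ge0$ for $j\ne i$. Moreover, $\nabla\ell_0$ has variance at most $4\sigma^2$, so monotonicity of subgradients gives
\[
\ip g{x-\E_ix}_2\ge\ip{\nabla\ell_0(\E_ix;z_i)}{x-\E_ix}_2\ge-2\sigma\|x-\E_ix\|_2 .
\]
Thus $2\sigma/\sqrt n$ replaces $10L/n$ in the preceding proof.
\end{proof}

\subsection{Stochastic Gradient Descent: Lower Bound}

\textbf{Normalization.}
Replacing a loss $\ell(w)$ by $\frac{LD}4\ell(w/D)$ shows that it suffices to treat the following case: $\sigma\le1$, $\gamma=\min\{n,\sigma^{-2}\}$, $\eta_t\le1$, and hard problems in $\C(4,4\sigma,1)$ on the unit ball. Put
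\[
\chi=\lceil1+\kappa\rceil,\qquad \varepsilon=\chi^{-3/4}(n\Lambda)^{-1/2}.
\]
We must show that the expected excess risk is $\gtrsim\varepsilon$. Let $s_1$ be the least $s$ with $\sum_{t\le s}a_t\ge\frac13$, and $s_2$ the greatest $s$ with $\sum_{t\ge s}a_t\ge\frac13$. Then $s_1\le s_2$, and each of $[0,s_1]$, $[s_1,s_2]$ and $[s_2,T]$ has weight at least $\frac13$.

\textbf{Conventions.}
The subgradient of a maximum of affine functions is the gradient of the first maximizing piece. We write $e=\{z,z'\}$, and every term of a loss that depends on $e$ is set to zero when $z=z'$. For $\nu>0$, we smooth the norm of the positive part by
\[
\psi(r)=\max\big\{\ip\zeta r-\tfrac\nu2\|\zeta\|^2:\ \zeta\ge0,\ \|\zeta\|\le1\big\}.
\]
This function is convex, non-negative and $1$-Lipschitz, and $\psi(r)\ge\|r_+\|-\nu/2$. Its gradient $r_+/\max\{\nu,\|r_+\|\}$ is $(1/\nu)$-Lipschitz. Both $\psi$ and $\nabla\psi$ vanish when $r\le0$.

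The distributions below have atoms of mass at most $1/N$, and $N$ is always chosen last. The event $\Omega$ that the $n$ examples are distinct has probability tending to one as $N\to\infty$. On $\Omega$ we view $S$ as a set. Suppose that each coordinate of $w$ is labelled by at most $m$ points of the sample space $\Z$. Let $w^{-e}$ be obtained by zeroing the coordinates whose label meets $e$. For a random pair,
\begin{equation}\label{eq:mask}
\E_e\|w-w^{-e}\|^2\le2m\|w\|^2/N .
\end{equation}

We use three losses. The first is the main construction, and it handles long runs with small steps.

\begin{lemma}[Cascade]\label{lem:cascade}
Let $0<v\le1/(12n\Lambda)$ and $\nu>0$, and let $\mathcal D$ be uniform on $[N]$ with $N$ large enough. There are a convex, non-negative, $3$-Lipschitz loss $h(w;e)$, a coordinate $w_\emptyset$ with basis vector $\be$, and a number $x_0\ge\frac12$, with the following properties.
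\begin{itemize}
\item[a)] The first-order variance of $h$ is at most $(2\sigma)^2$ on $\|w\|\le2$. Also, $h$ and $\nabla h$ vanish at $s\be$ for $s\le0$.
\item[b)] On $\Omega$ there is a unit vector $p=p(S)$ such that $h_S=\avg_{e\subset S}h(\cdot;e)$ vanishes on $\mathbb Rp$ and
\[
h_S(w)\ge v\big(w_\emptyset/x_0-\ip pw\big)-\nu\qquad\text{for all }w.
\]
\item[c)] On $\Omega$ there is a unit vector $q=q(S)\perp\be$ with $\ip qp\ge\frac12$ such that, for all $w$ and all two-element sets $e$,
\[
h(w;e)\ge\ip qw-\nu\ \text{ if }e\cap S=\emptyset,\qquad \ip q{\nabla h(w;e)}\le0\ \text{ if }e\subset S .
\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Levels.}
Start from $k_0=0$. While $k_j\le n-2$, put $m_j=\min\{k_j+1,\,n-1-k_j\}$ and
\[
(r_j,\sigma_j)=\begin{cases}(1,\sigma)&\text{if }m_j\le n\sigma^2,\\(2,1)&\text{otherwise,}\end{cases}
\qquad k_{j+1}=k_j+r_j,\qquad c_j=\frac1{\sigma_j}\Big(\frac n{m_j}\Big)^{r_j/2}.
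\]
This stops at $k_J\in\{n-1,n\}$, with $J\ge1$. Each value of $m_j$ occurs at most twice, so
\[
Z:=\sum_{j<J}c_j\le\frac2\sigma\sum_{1\le m\le n\sigma^2}\sqrt{\frac nm}+2\sum_{n\sigma^2<m\le n}\frac nm\le4n+2n\Lambda\le6n\Lambda .
\]
With $c_{-1}=c_J=0$, define
\[
W_j=\frac{c_{j-1}+c_j}{4Z}+\frac14\mathbb I[j\in\{0,J\}],\qquad x_j=\Big(W_j\Big/\binom n{k_j}\Big)^{1/2},
\]
and let $b_j=\min\{x_j,x_{j+1}\}$ for $j<J$. Then $\sum_{j=0}^JW_j=1$ and $x_0\ge\frac12$.

\emph{The loss.}
There is a coordinate $w_A$, labelled by $A$, for each $A\subset[N]$ with $|A|\in\{k_0,\dots,k_J\}$. For $B\subset[N]$ of size one or two, let $M_Bw$ be the vector with entries
\[
b_j\Big(\frac{w_A}{x_j}-\frac{w_{A\cup B}}{x_{j+1}}\Big)\qquad\text{for }j<J,\ r_j=|B|,\ |A|=k_j,\ A\cap B=\emptyset .
\]
When $|B|=2$, it also has the entries $w_A$ for $|A|=k_J$ and $A\cap B=\emptyset$. The entries indexed by all other sets $A$ are zero. Define
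\[
h(w;\{z,z'\})=\psi(M_{\{z,z'\}}w)+\frac\sigma2\big(\psi(M_{\{z\}}w)+\psi(M_{\{z'\}}w)\big).
\]
Each coordinate occurs in at most one entry of $M_Bw$, with a coefficient of modulus at most one. Hence $\|M_B\|\le\sqrt2$, and $h$ is $3$-Lipschitz.

\emph{Proof of a).}
For $s\le0$ we have $M_B(s\be)\le0$, which gives the second claim. The terms of $h$ with the factor $\sigma$ have gradient of norm at most $\sqrt2\sigma$. It remains to show that the first-order variance of $\psi(M_ew)$ tends to zero as $N\to\infty$, uniformly on $\|w\|\le2$.

Write $M_ew=Cw^{-e}-U_ew$. Here $C$ is diagonal with entries in $[0,1]$ and does not depend on $e$, while $U_e$ has norm at most one and reads only coordinates $A\supseteq e$. Let $\zeta_e=\nabla\psi(M_ew)$, which vanishes on sets that meet $e$. The gradient of $\psi(M_ew)$ is $C\zeta_e-U_e^\top\zeta_e$.

Since $\|M_ew-Cw\|\le2\|w-w^{-e}\|$, the vector $C\zeta_e$ is within $2\|w-w^{-e}\|/\nu$ of the fixed vector $C\nabla\psi(Cw)$. Its variance tends to zero by \eqref{eq:mask}. The vector $U_e^\top\zeta_e$ has norm at most one. For fixed $z$, each coordinate lies in its support for at most $n$ values of $z'$. Cauchy--Schwarz gives $\|\E_{z'}U_e^\top\zeta_e\|^2\le n/N$. The event $z'=z$ contributes $O(1/N)$.

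\emph{Proof of b).}
Let $p_A=x_j$ if $A\subseteq S$ and $|A|=k_j$, and let $p_A=0$ otherwise. Then $\|p\|^2=\sum_jW_j=1$. A subset of $S$ of size $k_J\ge n-1$ meets every pair in $S$. Hence $M_Bp=0$ for all $B\subseteq S$, and $h_S$ vanishes on $\mathbb Rp$.

Put $\overline W_j=\sum_{i>j}W_i\le1$. For $B\subseteq S$, define $\zeta^B\ge0$ by
\[
\zeta^B_A=\frac{v\overline W_j}{\sigma_jb_j\binom{n-r_j}{k_j}}\qquad\text{for }j<J,\ r_j=|B|,\ |A|=k_j,\ A\subseteq S\setminus B,
\]
with all other entries zero. Both $\binom n{k_j}$ and $\binom n{k_{j+1}}$ are at most $(n/m_j)^{r_j}\binom{n-r_j}{k_j}$. Both $W_j$ and $W_{j+1}$ are at least $c_j/(4Z)$. Therefore
\[
\|\zeta^B\|^2\le\sum_{j<J}\frac{v^2}{\sigma_j^2b_j^2\binom{n-r_j}{k_j}}\le\sum_{j<J}v^2c_j^2\,\frac{4Z}{c_j}=4v^2Z^2\le1 ,
\]
and so $\psi(M_Bw)\ge\ip{\zeta^B}{M_Bw}-\nu/2$.

Let $y_j$ be the mean of $w_A/x_j$ over $A\subseteq S$ with $|A|=k_j$. Then $y_0=w_\emptyset/x_0$ and $\ip pw=\sum_jW_jy_j$. If $B\subseteq S$ and then $A\subseteq S\setminus B$ are chosen uniformly with given sizes, both $A$ and $A\cup B$ are uniform. Averaging over $B$ and summing by parts thus gives
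\[
h_S(w)+\nu\ge v\sum_{j<J}\overline W_j(y_j-y_{j+1})=v\Big(y_0-\sum_{j=0}^JW_jy_j\Big).
\]

\emph{Proof of c).}
Let $q$ be the normalized restriction of $p$ to the sets of size $k_J$. Then $\ip qp=\sqrt{W_J}\ge\frac12$. If $e\cap S=\emptyset$, every coordinate in the support of $q$ is an entry of $M_ew$, which gives the first inequality. If $B\subseteq S$, these coordinates occur in $M_Bw$ only with negative coefficients. Since $\nabla\psi\ge0$, this gives the second.
\end{proof}

The second loss handles large steps taken late in the run. Define
\[
I_0=2+\lceil\log\gamma\rceil\le3\Lambda,\qquad I_1=2+\lceil\log n\rceil,\qquad t_i=\chi ni .
\]
For $I_0\le i<I_1$, let $\mathcal T_i=(t_i,t_{i+1}]\cap(0,s_2]$, $\pi_i=\exp(i-2)/n<1$ and $\omega_i=\sigma\sqrt{\pi_i}$. Such $i$ exist only if $\gamma=\sigma^{-2}<n$, and then
\begin{equation}\label{eq:omega}
\omega_i^2\ge\exp(i-I_0)/n .
\end{equation}
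For $i=I_1$, let $\mathcal T_i=(t_i,s_2]$ and $\pi_i=\omega_i=1$. In both cases put $V_i=\sum_{t\in\mathcal T_i}\eta_t^2$.

\begin{lemma}[Memorization]\label{lem:memory}
For each $I_0\le i\le I_1$ there is a problem in $\C(4,4\sigma,1)$ on which every sampler with $\E_S\KL(\QQ\|\PP)\le\kappa$ has expected excess risk $\gtrsim\omega_i\min\{1,\sqrt{V_i}\}$. For $i=I_1$ the loss is $2$-Lipschitz for every pair.
\end{lemma}

\begin{proof}
We may assume that $\mathcal T_i=(t_i,t']$ is non-empty. An example consists of a uniform element of $[N]$ and an independent mark, which is present with probability $\pi_i$.

\emph{The loss.}
Let $\beta_t=1/(2\sqrt{t_i})$ for $t\le t_i$ and $\beta_t=\frac12\min\{1,V_i^{-1/2}\}$ for $t\in\mathcal T_i$. Put $\xi_t=\beta_t\eta_t$. Choose a small $\delta\le1/(2\sqrt{t'})$, and let $\delta'=\delta^2\min_{1\le t\le t'}\xi_t$.

There are coordinates $y_1,\dots,y_{t'}$, and a coordinate $w_H$ for each sequence $H$ of pairs with length $1\le|H|\le t'$. The label of $w_H$ is the set of examples that occur in $H$. Write $He$ for $H$ followed by $e$. For the empty sequence, read $w_H$ and $\xi_0$ as the constant $1$. Define
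\[
\ell_1(w;e)=\max\Big\{0,\ \max_{t\le t',\ |H|=t-1}\big[\delta'(w_H-\xi_{t-1}/2)-\delta y_t-\beta_tw_{He}\big]\Big\}.
\]
For $B\subset\Z$, let $\psi_B(w)$ be $\psi$ applied to those $w_H$ with $|H|>t_i$ whose label is disjoint from $B$. Set $\ell=\ell_1+\ell_2$, where
\[
\ell_2(w;e)=\psi_e(w)\ \text{ if }i=I_1,\qquad
\ell_2(w;e)=\frac\sigma{\sqrt{\pi_i}}\sum_{z\in e\text{ marked}}\psi_{\{z\}}(w)\ \text{ if }i<I_1 .
\]

\emph{The assumptions.}
The term $\ell_1$ is $1$-Lipschitz. Different pairs use different coordinates $w_{He}$, so $\|\E_{z'}\nabla\ell_1\|\le2\delta+N^{-1/2}$. If $i=I_1$, then $\ell_2$ is $1$-Lipschitz, and the variance of $\nabla\ell_2$ tends to zero by \eqref{eq:mask} and the Lipschitz continuity of $\nabla\psi$. If $i<I_1$, the Lipschitz constant of $\ell_2$ has root mean square at most $2\sigma$. The problem is thus in $\C(4,4\sigma,1)$ for small $\delta$ and large $N$.

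\emph{The good event.}
Let $\Omega'$ be the event that every marked example of $S$ is drawn during the first $t_i$ steps. Under the prior it fails with probability at most $n\pi_i\exp(-2\chi i)\le\exp(-\chi i)$. The joint law of $(S,\phi)$ under $\QQ$ has KL divergence at most $\kappa$ from that under $\PP$. By data processing, $\Omega'$ fails under $\QQ$ with probability at most $(\kappa+\log2)/(\chi i)\le\frac12$. So $\Omega\cap\Omega'$ has probability at least $\frac13$ for large $N$.

\emph{The trajectory.}
Work on $\Omega\cap\Omega'$, and let $H_s$ list the first $s$ sampled pairs. We claim that after step $t\le t'$ the only non-zero coordinates are
\[
y_s=\delta\eta_s\ \ (s\le t),\qquad w_{H_t}=\xi_t,\qquad w_{H_s}\in[\xi_s/2,\xi_s]\ \ (1\le s<t).
\]
Such a point has squared norm at most $\frac34$, so the projection is inactive. The gradient of $\ell_2$ vanishes there for every training pair, because each $H_s$ with $s>t_i$ contains all marked examples of $S$.

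The pieces of $\ell_1$ with index $s\le t$ are at most $\delta'/2-\delta^2\eta_s<0$. Among those with a larger index, the piece with $H=H_t$ is positive and all others are negative. The next step therefore sets $y_{t+1}$ and $w_{H_{t+1}}$ as claimed, and lowers $w_{H_t}$ by at most $\delta'\le\xi_t/2$. This proves the claim by induction. After step $t'$ all pieces are negative, and the iterate stops moving.

\emph{The risk.}
Since $t'\le s_2$, we have $\bar w_{H_t}\ge\xi_t/6$ for $t\in\mathcal T_i$. Hence $\psi_B(\bar w)\ge\frac1{12}\min\{1,\sqrt{V_i}\}-\nu$ whenever $B\cap S=\emptyset$. For small $\nu$ and large $N$, this gives $R(\bar w)\ge\frac1{24}\omega_i\min\{1,\sqrt{V_i}\}$. Finally, $R^*\le R(0)\le\delta$, which can be made negligible.
\end{proof}

The third loss handles short runs. It is a variant of the function of Nemirovski and Yudin (1983).

\begin{lemma}[Slow progress]\label{lem:slow}
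Let $m\ge1$ be an integer and $\tau\ge\max\{4,\sqrt m\}$. If $\sum_{m<t\le s_1}\eta_t\le\tau$, there is a data-independent, non-negative, $1$-Lipschitz convex loss on which the excess risk is at least $1/(96\tau)$.
\end{lemma}

\begin{proof}
Let $\beta=1/(4\tau)\le\frac1{16}$ and $\ell(x,y)=\max\{0,\ \beta(\frac12-x),\ \max_{j\le m}(\beta-y_j)\}$. It vanishes at $(\frac12,\beta,\dots,\beta)$, which lies in the unit ball. Each step increases at most one coordinate, and projection only shrinks the non-negative iterate. Before each of the first $m$ steps some $y_j$ is still zero, so $x$ does not move. Later, $x$ increases by at most $\beta\eta_t$ at step $t$, and only if $x\le\frac12$. Hence $x_t\le\frac14$ for $t\le s_1$, and $x_t\le\frac12+\beta$ for all $t$. It follows that $\bar x\le\frac1{12}+\frac23(\frac12+\beta)\le\frac{11}{24}$, so the loss at the output is at least $\beta/24$.
\end{proof}

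\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Case 1: $\omega_i\sqrt{V_i}\ge\varepsilon/600$ for some $i$.}
Since $\omega_i\ge n^{-1/2}\ge\varepsilon$, Lemma~\ref{lem:memory} gives the result.

From now on assume that Case 1 fails, and write $t^*=t_{I_1}$. Then $\sqrt{V_{I_1}}<\varepsilon/600$. By Cauchy--Schwarz and \eqref{eq:omega},
\begin{equation}\label{eq:mid}
\sum_{I_0\le i<I_1}\sum_{t\in\mathcal T_i}\eta_t\le\sum_{I_0\le i<I_1}\sqrt{\chi nV_i}\le\varepsilon n\sqrt\chi\le\sqrt n\le1/\varepsilon .
\end{equation}

\emph{Case 2: $\sum_{t^*<t\le s_1}\eta_t\le1/\varepsilon$.}
By \eqref{eq:mid}, Lemma~\ref{lem:slow} applies with $m=t_{I_0}\le3/\varepsilon^2$ and $\tau=4/\varepsilon$.

\emph{Case 3: $\sum_{t^*<t\le s_1}\eta_t>1/\varepsilon$.}
Now $t^*<s_1$, and \eqref{eq:mid} gives $\sum_{t\le t^*}\eta_t\le t_{I_0}+\sqrt n\le6\chi n\Lambda$. Apply Lemma~\ref{lem:cascade} with $v=1/(24\chi n\Lambda)$ and a small $\nu\le\frac12\min_t\eta_t$. Put
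\[
\alpha=\frac v\varepsilon=\frac{\varepsilon\sqrt\chi}{24}\le\frac1{24},\qquad \theta=\frac v{x_0}\sum_{t\le t^*}\eta_t\le\frac12 .
\]
Writing $w'=w-\theta\be$, use the loss
\begin{equation}\label{eq:hard}
\ell(w;e)=h(w';e)+v\,(\alpha-w'_\emptyset/x_0)_+ .
\end{equation}
This problem is in $\C(4,4\sigma,1)$. By part a), only the second term acts during the first $t^*$ steps, so $w_{t^*}=\theta\be$. On $\Omega$, part b) gives
\begin{equation}\label{eq:ray}
R_S(w)\ge v(\alpha-\ip p{w'})_+-\nu,\qquad R_S(\theta\be+sp)=v(\alpha-s)\quad(0\le s\le\alpha).
\end{equation}

We show that SGD follows this segment. For $t\ge t^*$, let
\[
\alpha_t=\min\Big\{\alpha,\ v\sum_{t^*<s\le t}\eta_s\Big\},\qquad u_t=\theta\be+\alpha_tp\in\W .
\]
Then $u_t=u_{t-1}+\eta_t\lambda_tvp$ for some $\lambda_t\in[0,1]$. If $\lambda_t<1$, then $\alpha-\alpha_{t-1}\le\eta_tv$. By convexity and \eqref{eq:ray}, for every $w\in\W$,
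\begin{equation}\label{eq:track}
\ip{\nabla R_S(w)+\lambda_tvp}{w-u_{t-1}}\ge-(1-\lambda_t)v(\alpha-\alpha_{t-1})-\nu\ge-\eta_tv^2-\nu .
\end{equation}

Let $g_t$ be the sampled gradient. Let $\zeta_t$ be its conditional mean given $S$ and the earlier pairs, minus $\nabla R_S(w_{t-1})$. Only $h$ depends on the pair, and it is $3$-Lipschitz. Pinsker's inequality and the chain rule for KL divergence therefore give $\sum_t\E\|\zeta_t\|^2\le18\kappa$.

Put $d_t^2=\E[\|w_t-u_t\|^2\,\mathbb I_\Omega]$, so that $d_{t^*}=0$. Projection is non-expansive and $\|g_t+\lambda_tvp\|\le4$. With \eqref{eq:track}, this yields
\[
d_t^2\le d_{t-1}^2+2\eta_t\big(\E\|\zeta_t\|^2\big)^{1/2}d_{t-1}+18\eta_t^2 .
\]
By Lemma~\ref{lem:rec} and Cauchy--Schwarz, for $t^*\le t\le s_2$,
\[
d_t\le\sqrt{18V_{I_1}}\,(\sqrt\kappa+1)\le6\sqrt{\chi V_{I_1}}\le\alpha/4 .
\]

Take $N$ so large that $\Pr(\Omega)\ge0.9$, and that a fresh pair consists of two distinct points outside $S$ with probability at least $0.9$. For $s_1\le t\le s_2$ we have $\alpha_t=\alpha$, so $\ip q{u_t}\ge\alpha/2$ and
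\[
\E[\ip q{w_t}\mathbb I_\Omega]\ge0.9\,\alpha/2-\alpha/4=\alpha/5 .
\]
Moreover, $\ip q{w_t}\ge0$ on $\Omega$ for \emph{all} $t$. Indeed, by part c) a gradient step cannot decrease this quantity, and projection multiplies it by a positive number. Thus $\E[\ip q{\bar w}\mathbb I_\Omega]\ge\alpha/15$.

Part c) and $\ell\ge0$ now give $\E R(\bar w)\ge0.06\,\alpha-\nu$. On the other hand, $R^*\le R(\theta\be)=v\alpha\le\alpha/48$. For small $\nu$, the expected excess risk is at least $\alpha/30\gtrsim\varepsilon$.

In every case the problem depends on the schedule and on $\kappa$, but not on $\QQ$. If $\sigma\le n^{-1/2}$, then $I_0=I_1$, and all the losses used are non-negative and $4$-Lipschitz for every pair.
\end{proof}

\subsection{Regularized Empirical Risk Minimization}

\begin{proof}[Proof of Theorem~\ref{thm:rerm}]
\emph{Upper bound.}
Write $x=\hat w_\lambda$. Extend each $\ell(\cdot;z_i,z_j)$ to a convex $\Gamma(z_i,z_j)$-Lipschitz function on $\mathbb R^d$. The optimality condition provides subgradients $g_{ij}$ as in Lemma~\ref{lem:main}, 2), which may be chosen measurably, such that $\ip{\lambda x+\avg g_{ij}}{x-w}\le0$ for all $w\in\W$. Take $w=T_\rho x$, take expectations, and integrate against $\mu$. This gives
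\[
\lambda\En(x)\le-\avg_{i\ne j}\ip{g_{ij}}{\Lop x}_2\le\frac{10L}n\sqrt{\En(x)} .
\]
Lemma~\ref{lem:main}, 1) yields the bound on the gap. The expected excess risk is then at most $\lambda D^2/2+40L^2/(\lambda n\Lambda)$, and we take $\lambda=L/(D\sqrt{n\Lambda})$.

\emph{Lower bound.}
Normalize as before, with $\chi=1$. If $\lambda\ge\varepsilon$, take $\ell(w)=\varepsilon(1-w)/2$ on $[-1,1]$. Then $\hat w_\lambda\le\frac12$, and the excess risk is at least $\varepsilon/4$.

If $\lambda<\varepsilon$, use \eqref{eq:hard} with $\theta=0$. Since $\lambda\alpha\le v$, the $\lambda$-strongly convex function $G(w)=v(\alpha-\ip pw)_++\frac\lambda2\|w\|^2$ is minimized at $\alpha p$. On $\Omega$, \eqref{eq:ray} gives $G(\hat w_\lambda)\le G(\alpha p)+\nu$, so $\|\hat w_\lambda-\alpha p\|^2\le2\nu/\lambda$. For small $\nu$ it follows that $\ip q{\hat w_\lambda}\ge\alpha/4$. Lemma~\ref{lem:cascade}, c) and $R^*\le\alpha/48$ show that the expected excess risk is $\gtrsim\alpha=\varepsilon/24$.
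\end{proof}

\subsection{Staged Sampling}

\begin{proof}[Proof of Proposition~\ref{prop:staged}]
We have $T\le n\gamma+\log_2n\le2n\gamma$. Let $\Phi_s(y)=\min_{u\in\W}\{R(u)+\|y-u\|^2/(2s)\}$, which is non-increasing in $s$. For $x,y\in\W$,
\begin{equation}\label{eq:moreau1}
R(y)\le\Phi_s(y)+sL^2/2,\qquad \Phi_s(x)\le\Phi_{s/2}(y)+\|x-y\|^2/s .
\end{equation}
A population step $y^+=\Pi_\W(y-\eta\nabla R(y))$ satisfies
\begin{equation}\label{eq:moreau2}
\Phi_s(y^+)\le\Phi_{s+\eta}(y)+\eta^2L^2/(2s).
\end{equation}
To see this, let $u$ attain $\Phi_{s+\eta}(y)$, and put $b=s/(s+\eta)$ and $u'=bu+(1-b)y$. Then
\[
\|y^+-u'\|^2\le b^2\|y-u\|^2-2\eta b\,(R(y)-R(u))+\eta^2L^2 .
\]
Divide by $2s$, add $R(u')\le bR(u)+(1-b)R(y)$, and use $\eta b/s=1-b$ and $b^2/s\le1/(s+\eta)$.

Let $\tau_k=8^{-k}\tau$, and let $x_k$ be the iterate at the start of stage $k$. Within that stage, compare SGD with the population steps $y_t$ started from $x_k$, with the same step size $\eta=\tau_k/T_k$. The points $y_t$ are independent of the examples in $B_k$. By \eqref{eq:hoeffding} applied to $B_k$, the block gradient at $y_t$ has root mean square error at most some $\epsilon_k\lesssim2^kL/\sqrt{n\gamma}$. Put $d_t^2=\E\|w_t-y_t\|^2$. Monotonicity of the block subgradient gives
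\[
d_t^2\le d_{t-1}^2+2\eta\epsilon_kd_{t-1}+4\eta^2L^2 .
\]
By Lemma~\ref{lem:rec}, the final value of $d_t$ is at most $\tau_k(\epsilon_k+2L/\sqrt{T_k})\lesssim4^{-k}D$. Also $T_k\eta^2L^2\le16^{-k}D^2$. Apply the second inequality of \eqref{eq:moreau1} once, and then \eqref{eq:moreau2} $T_k$ times. With an absolute constant $C$, this gives
\[
\E\Phi_{\tau_{k+1}}(x_{k+1})\le\E\Phi_{\tau_k}(x_k)+C\,2^{-k}D^2/\tau .
\]
Sum over the stages, starting from $\Phi_{\tau_1}(0)\le R^*+4D^2/\tau$. The final scale is at most $8\tau/n^3$, so the first inequality of \eqref{eq:moreau1} yields
\[
\E R(w_T)-R^*\lesssim D^2/\tau+\tau L^2/n^3\lesssim LD/\sqrt{n\gamma}. \qedhere
\]
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt \parsep=1pt}
\item Amir, I., Koren, T., and Livni, R. (2021). SGD generalizes better than GD (and regularization doesn't help). \emph{COLT}.
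\item Asi, H., Liu, D., and Tian, K. (2024). Private stochastic convex optimization with heavy tails: near-optimality from simple reductions. arXiv:2406.02789.
\item Bassily, R., Feldman, V., Guzm\'an, C., and Talwar, K. (2020). Stability of stochastic gradient descent on nonsmooth convex losses. \emph{NeurIPS}.
\item Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. \emph{JMLR}, 2.
\item Cl\'emen\c con, S., Colin, I., and Bellet, A. (2016). Scaling-up empirical risk minimization: optimization of incomplete $U$-statistics. \emph{JMLR}, 17.
\item Cl\'emen\c con, S., Lugosi, G., and Vayatis, N. (2008). Ranking and empirical minimization of $U$-statistics. \emph{Annals of Statistics}, 36.
\item Davy, L., Cl\'emen\c con, S., and Laclau, C. (2026). Doing well with less! On sampling techniques for empirical pairwise loss estimation/minimization. arXiv:2606.02345.
\item Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Annals of Statistics}, 9.
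\item Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. \emph{NeurIPS}.
\item Feldman, V., Koren, T., and Talwar, K. (2020). Private stochastic convex optimization: optimal rates in linear time. \emph{STOC}.
\item Hardt, M., Recht, B., and Singer, Y. (2016). Train faster, generalize better: stability of stochastic gradient descent. \emph{ICML}.
\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Annals of Mathematical Statistics}, 19.
\item Lei, Y., Ledent, A., and Kloft, M. (2020). Sharper generalization bounds for pairwise learning. \emph{NeurIPS}.
\item Lei, Y., Liu, M., and Ying, Y. (2021). Generalization guarantee of SGD for pairwise learning. \emph{NeurIPS}.
\item Livni, R. (2024). The sample complexity of gradient descent in stochastic convex optimization. arXiv:2404.04931.
\item London, B. (2017). A PAC-Bayesian analysis of randomized learning with application to stochastic gradient descent. \emph{NeurIPS}.
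\item Nemirovski, A. and Yudin, D. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
\item O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\item Schliserman, M., Sherman, U., and Koren, T. (2024). The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058.
\item Vansover-Hager, S., Koren, T., and Livni, R. (2025). Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306.
\item Zamani, M. and Glineur, F. (2023). Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.
\item Zhou, S., Lei, Y., and Kab\'an, A. (2023). Toward better PAC-Bayes bounds for uniformly stable algorithms. \emph{NeurIPS}.
\item Zhou, S., Lei, Y., and Kab\'an, A. (2025). Randomized pairwise learning with adaptive sampling: a PAC-Bayes analysis. arXiv:2504.02957.
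\end{list}

\end{document}
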